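\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\Sep}{\mathrm{Sep}}

\title{A Classification of Feedback Models for\\ Non-Stationary Online Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online structured prediction, a learner who sees every label can keep its cumulative target loss below $F_T+O(1+P_T)$, where $F_T$ and $P_T$ are the surrogate loss and the path length of a comparator sequence. We determine what replaces this bound when the learner sees only a signal that depends on its prediction and the label. To every finite target loss and feedback model we attach a \emph{depth} $k\in\{1,2,\dots,\infty\}$, computed by a simple elimination procedure. For every Lipschitz surrogate with a pairwise gap, we attain
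\[
F_T+O\bigl(T^{1/k}(1+P_T)^{1-1/k}\bigr)
\]
without knowing $F_T$ or $P_T$. For surrogates that can vanish at each label, we prove a lower bound that matches up to a constant factor in the horizon, the path length, and the domain size. Every depth occurs. Thus, while finite partial-monitoring games have four possible rates of ordinary regret, their surrogate regret has the infinite hierarchy $T,T^{1/2},T^{1/3},\dots,1$, even against a fixed comparator. We also treat random signals, and we give an efficient gradient method that attains the depth-two rate when label encodings can be estimated without bias.
\end{abstract}

\section{Introduction}\label{sec:intro}
Structured prediction is supervised learning with labels such as classes, subsets, or rankings. In its online form, a learner receives an input $x_t$, makes a prediction $a_t$, and pays a target loss $\ell(a_t,y_t)$ determined by the true label $y_t$. Since the target loss is discrete, one usually compares the learner with linear estimators that are charged a surrogate loss $L$. For a comparator sequence $U_1,\dots,U_T$, write
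\[
F_T=\sum_{t=1}^T L(U_tx_t,y_t),\qquad P_T=\sum_{t=2}^T\fro{U_t-U_{t-1}}.
\]
The excess of the cumulative target loss over $F_T$ is the \emph{surrogate regret}.

When each label is revealed, the surrogate regret against a fixed comparator can be bounded independently of $T$ \citep{vdh20,sbto24}. \citet{sbc25} extended this to moving comparators, obtaining the ``small-surrogate-loss + path-length'' bound $F_T+O(1+P_T)$. They left limited feedback open. There, the general guarantees are for fixed comparators and grow as $\sqrt T$ or faster \citep{vdh21,shibukawa25}. The rate $\sqrt T$ is known to be necessary for spam filtering \citep{vdh21}.

One might expect every learnable problem to have either constant or $\sqrt T$ surrogate regret. The following example suggests otherwise. Consider multilabel classification in which a prediction counts as a mistake if at least two coordinates are wrong, but the user complains only if at least three are wrong. Suppose the learner believes that the label is $b$.

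Predicting $b$ incurs an unreported mistake when the truth is two flips away. Flipping one random coordinate can expose this case, and it is free when the belief is right. However, it risks an unreported mistake when the truth is one flip away. Flipping two coordinates can expose that case too, but it is costly when the belief is right. If the learner uses these three options with probabilities of order $1$, $\eps$, and $\eps^2$, it pays $O(1/\eps)$ per complaint and an overhead of $\eps^2T$. These balance at $T^{1/3}$. Which rates are possible in general, and what property of the feedback decides between them?

\subsection{Our Contribution}
We answer both questions for all finite target losses and feedback models. The deciding property is the depth $k$ of Definition~\ref{def:depth}. If the estimators range over a ball of sufficiently large diameter $D$ and $P_T\le P$, the minimax surrogate regret is
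\begin{equation}\label{eq:rate}
\Theta\Bigl(\min\bigl\{T,\ T^{1/k}(D^2+DP)^{1-1/k}\bigr\}\Bigr),
\end{equation}
unless a single prediction has zero loss on every label. The constants depend only on the two losses and the feedback model, and the input dimension is unrestricted.

The upper bound assumes that no score gives small surrogate loss to two different labels (Assumption~\ref{as:gap}). The hinge, smooth hinge, and base-$2$ logistic losses satisfy this after multiplication by any constant greater than one. The lower bound assumes that the surrogate can vanish at each label. It holds with $F_T=0$, so rescaling the surrogate cannot circumvent it. Table~\ref{tab:examples} lists examples.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Feedback model & Depth & Surrogate regret\\
\midrule
No feedback & $1$ & $T$\\
Spam filtering, paid label queries, top-of-list ranking feedback & $2$ & $\sqrt{T(1+P_T)}$\\
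Mistake above $w$ wrong coordinates, complaint above $w+1$ & $w+2$ & $T^{\frac1{w+2}}(1+P_T)^{\frac{w+1}{w+2}}$\\
Any feedback that reveals whether the loss was zero & $\infty$ & $1+P_T$\\
\bottomrule
\end{tabular}
\caption{Instances of \eqref{eq:rate} for fixed $D$. Appendix~\ref{app:examples} computes the depths.}
\label{tab:examples}
\end{table}

Our contributions are the following.
\begin{itemize}
\item We attain \eqref{eq:rate} with an algorithm that needs neither $F_T$ nor $P_T$. It probes at geometrically spaced rates, which it tunes from the number of its own updates (Section~\ref{sec:upper}).
\item We obtain the same exponents for random signals, allowing a logarithmic factor and a constant multiple of $F_T$. We also attain $F_T+O(\sqrt{T(1+P_T)})$ with online gradient descent (OGD) when the label encoding has an unbiased estimator (Section~\ref{sec:more}).
\item We prove the matching lower bound for every feedback model (Section~\ref{sec:lower}).
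\end{itemize}

\subsection{Related Work}
\textbf{Surrogate regret under limited feedback.}\quad
The closest work is that of \citet{vdh21}, who proved an $O(\sqrt T)$ bound for multiclass classification with any feedback graph and an $\Omega(\sqrt T)$ bound for the spam-filtering graph. For structured prediction with bandit feedback, \citet{shibukawa25} obtained $O(\sqrt{KT})$, where $K$ is the number of labels. They also obtained $O(T^{2/3})$ without explicit dependence on $K$ for a class that includes the Hamming loss. These algorithms are efficient and compete with fixed comparators. Their assumptions on the surrogate differ from ours, as discussed in Section~\ref{sec:setting}.

\textbf{Mistake bounds.}\quad
For stationary separable data, bandit multiclass classification admits finite mistake bounds \citep{auer99,kakade08,daniely13,beygelzimer19}. Apple tasting can require $\sqrt T$ mistakes \citep{helmbold00}. \citet{raman24} showed that its realizable rate is $1$, $\sqrt T$, or $T$, depending on the hypothesis class. We fix the class and vary the feedback. We know of no earlier appearance of the rates $T^{1/k}$, $3\le k<\infty$, in this line of work.

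\textbf{Partial monitoring.}\quad
Our feedback models are finite partial-monitoring games. Their minimax regret against the best fixed action is of order $0$, $\sqrt T$, $T^{2/3}$, or $T$ \citep{bartok14,lattimore19}. Equation~\eqref{eq:rate} is the counterpart of that classification for surrogate regret.

\textbf{Techniques.}\quad
Keeping weighted copies of a learner that guess the missing updates is an idea of \citet{auer99} and \citet{daniely13}. We combine it with weight sharing \citep{herbster98}, confidence-rated experts \citep{blum07}, and particle resampling \citep{gordon93}. Our pairwise comparisons resemble Scheff\'e tests \citep{devroye01} and dueling bandits \citep{dudik15}. The lower bound is a multi-level version of the hidden-interval argument of \citet{daniely15} and \citet{vdh21}.

\section{Preliminaries}
We write $(u)_+=\max\{u,0\}$ and use $e_i$ for standard basis vectors. By convention, $1/\infty=0$ and $\eps^{\infty}=0$ for $\eps\in(0,1)$.

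\subsection{Problem Setting}\label{sec:setting}
\textbf{Feedback model.}\quad
Let $\Y$ be a set of $K$ labels and $\A$ a set of $N$ predictions. The target loss is $\ell\colon\A\times\Y\to[0,1]$, and $\ell(p,y)$ denotes its mean under a distribution $p$ on $\A$. A feedback model is a map $\Phi$ from $\A\times\Y$ to a finite set of signals. The predictions that separate two labels form the set
\[
\Sep(y,y')=\{a\in\A:\Phi(a,y)\ne\Phi(a,y')\}.
\]

\textbf{Online learning protocol.}\quad
As in prior work on limited feedback, the sequence $(x_t,y_t)_{t\le T}$ is fixed in advance. The learner knows $\ell$, $\Phi$, and $T$. In round $t$ it sees $x_t$, draws $a_t$, and observes only $\sigma_t=\Phi(a_t,y_t)$. Let $\E_t$ denote expectation given everything before round $t$, and let $\ell_t=\E_t[\ell(a_t,y_t)]$.

\textbf{Surrogate loss framework.}\quad
A surrogate is a map $L\colon\R^d\times\Y\to\R_{\ge0}$. Estimators lie in a closed convex set $\Wc$ of matrices with $d$ rows. We write $L_t(W)=L(Wx_t,y_t)$.

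\textbf{Assumptions.}\quad
The first assumption is in force throughout.
\begin{assumption}\label{as:basic}
Every label has a prediction with zero target loss, $\|x_t\|_2\le1$ for all $t$, and $\Wc$ has Frobenius diameter at most $D$.
\end{assumption}
\begin{assumption}[Pairwise gap]\label{as:gap}
Each $L(\cdot,y)$ is $G$-Lipschitz in $\|\cdot\|_\infty$ for some $G>0$. For some $\alpha\in(0,1]$,
\[
L(\theta,y)+L(\theta,y')\ge2(1+\alpha)\qquad\text{for all $\theta\in\R^d$ and $y\ne y'$.}
\]
\end{assumption}
Convexity is not required. Prior work uses the \emph{surrogate gap condition}: some decoding $\pi(\theta)$, a distribution on $\A$, satisfies
\begin{equation}\label{eq:oldgap}
\ell(\pi(\theta),y)\le(1-\alpha)L(\theta,y)\qquad\text{for all $\theta$ and $y$.}
\end{equation}
Appendix~\ref{app:surrogates} verifies Assumption~\ref{as:gap} for the standard surrogates. It also shows that our main theorem would be false under \eqref{eq:oldgap} alone, or with any constant below $2$ in place of $2$.

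\subsection{Depth of a Feedback Model}
Suppose the learner believes that the label is $y$. A set of predictions leaves some labels indistinguishable from $y$, and only some predictions are free of loss on all those labels. Restricting to these predictions hides more labels, so the step can be repeated.

\begin{definition}[Depth]\label{def:depth}
For $y\in\Y$, set $A_0(y)=\A$ and, for $j\ge0$,
\begin{align*}
Y_j(y)&=\{y'\in\Y:\Phi(a,y')=\Phi(a,y)\text{ for all }a\in A_j(y)\},\\
A_{j+1}(y)&=\{a\in\A:\ell(a,y')=0\text{ for all }y'\in Y_j(y)\}.
\end{align*}
The \emph{depth} $k$ of $(\ell,\Phi)$ is the least $j$ such that $A_j(y)=\emptyset$ for some $y$. If there is none, $k=\infty$.
\end{definition}
Both operations reverse inclusion, so $A_j(y)$ decreases and $Y_j(y)$ increases with $j$. Once $A_{j+1}(y)=A_j(y)$, the sequence is constant. Hence a finite depth is at most $N$, and the depth is computable in time polynomial in $K$ and $N$.

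Our constants involve one more parameter. Fix $h\ge1$ and a distribution $Q_j^y$ on each nonempty $A_j(y)$, with $Q_0^y=Q_0$ independent of $y$, such that
\begin{equation}\label{eq:h}
Q_j^y(\Sep(y,y'))\ge1/h\qquad\text{for all $y'\notin Y_j(y)$.}
\end{equation}
Uniform distributions always give $h=N$.

\section{Optimal Bounds via Multi-Level Probing}\label{sec:upper}
For $k=1$, the upper bound in \eqref{eq:rate} is trivial, so let $k\ge2$. We may assume that $Y_0(y)=\{y\}$ for all $y$. Otherwise, merge each class of inseparable labels into one label, taking the maximum of $\ell$ and the minimum of $L$ over the class. Every $Y_j(y)$ is a union of classes, so the sets $A_j(y)$ do not change. Both assumptions are preserved, the first because $A_1(y)\ne\emptyset$. A bound for the merged problem implies the same bound for the original one.

The lemmas of this section are proved in Appendix~\ref{app:lemmas}.

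\subsection{Probing a Conjectured Label}
The first lemma generalizes the strategy from Section~\ref{sec:intro}. A correct conjecture costs very little, and a wrong one costs at most a multiple of the chance that a probe refutes it.

\begin{lemma}[Probing]\label{lem:probe}
For each $b\in\Y$, there is a prediction $a^b$ with $\ell(a^b,b)=0$ and the following property. For each $\eps\in(0,1/2]$, there is a distribution $Q^{b,\eps}$ such that $p=(1-\eps)\delta_{a^b}+\eps Q^{b,\eps}$ satisfies
\[
\ell(p,b)\le\eps^{k-1}\qquad\text{and}\qquad\ell(p,y)\le2h\,Q^{b,\eps}(\Sep(b,y))\quad\text{for all }y\ne b.
\]
\end{lemma}

\subsection{Tracking with a Population of Estimators}
Refuting a conjecture need not reveal the label, so the learner may have no gradient to follow. Instead, it keeps a \emph{population}: a list of $M$ estimators in $\Wc$, identified with its empirical distribution $\mu$. Given a mutation rate $\gamma\in(0,1/2]$, set
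\begin{equation}\label{eq:pop}
r=\frac{\alpha}{2G},\qquad\beta=\frac1{r^2}\ln\frac{4\mathrm ed}{\gamma},\qquad M=\Bigl\lceil\frac{\mathrm e^{2\beta D^2}}{16\gamma}\Bigr\rceil.
\end{equation}
Let $f\ge1/2$ be a function on the population with $\E_\mu f=1$. The operation $\mathrm{Update}(\mu,x,f)$ draws $M$ new members independently. Each chooses a parent $W$ with probability $f(W)/M$. With probability $1-\gamma$, it copies $W$. Otherwise, it is the Euclidean projection of $W\pm r\,e_ix^\top$ onto $\Wc$, with a uniformly random sign and index $i\in\{1,\dots,d\}$.

We measure progress toward a comparator $U\in\Wc$ by
\[
V(\mu,U)=-\ln\E_{W\sim\mu}\,\mathrm e^{-\beta\fro{W-U}^2}.
\]
This lies in $[0,\beta D^2]$ and is $2\beta D$-Lipschitz in $U$, because the same is true of each $\beta\fro{W-U}^2$. Let $\mu^U$ be $\mu$ reweighted in proportion to $\mathrm e^{-\beta\fro{W-U}^2}$. Given $x$ and $U$, call $W$ \emph{near} if $\|(W-U)x\|_\infty\le r$, and \emph{far} otherwise.

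\begin{lemma}[Population step]\label{lem:pop}
Let $\|x\|_2\le1$ and $\mu'=\mathrm{Update}(\mu,x,f)$. Put $\Gamma(W)=\ln f(W)$ for near $W$ and $\Gamma(W)=1$ for far $W$. Then
\[
\E[V(\mu,U)-V(\mu',U)]\ge\E_{W\sim\mu^U}[\Gamma(W)]-4\gamma.
\]
\end{lemma}
Thus mutation takes care of far members, and the choice of $f$ matters only for near ones.

\subsection{Algorithm}
Use \eqref{eq:pop} with
\[
\kappa=1+\frac\alpha2,\qquad\xi=\frac{\alpha}{16h},\qquad\eta=\frac{\xi}{64h^2},\qquad\gamma=\frac{\eta\xi}{8}.
\]
Start from any population $\mu_1$. The variable $I_t\in\{0,1\}$ records whether round $t$ makes an update, and it is $0$ unless set to $1$ below. Round $t$ has four steps.

\begin{enumerate}
\item \textbf{Vote.} Each member $W$ names a label and a confidence,
\[
z(W)\in\arg\min_{y}L(Wx_t,y),\qquad
c(W)=\min\Bigl\{1,\frac{(1+\alpha-L(Wx_t,z(W)))_+}{\kappa}\Bigr\}.
\]
Let $v$ be the distribution on $\Y$ with $v(y)\propto\E_{\mu_t}[c(W)\ind\{z(W)=y\}]$, chosen arbitrarily if all confidences vanish. Let $b$ maximize $v$, and put $\delta=1-v(b)$. The round is \emph{decided} if $\delta\le1/(4h)$.

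\item \textbf{Choose whether to probe.} Probe with probability
\begin{equation}\label{eq:eps}
\eps_t=\xi\,(n_t/T)^{1/k},\qquad\text{where }n_t=1+\textstyle\sum_{s<t}I_s.
\end{equation}

\item \textbf{Predict.} In a decided round, draw $a_t\sim Q^{b,\eps_t}$ if probing, and play $a^b$ otherwise. If a probe returns $\sigma_t\ne\Phi(a_t,b)$, set $I_t=1$ and
\[
g_t(W)=4h\,c(W)\bigl(\ind\{z(W)\ne b\}-\delta\bigr).
\]
In an undecided round, draw $a_t\sim Q_0$ if probing, and play $a^z$ with $z\sim v$ otherwise. After every probe in such a round, set $I_t=1$ and
\[
g_t(W)=\kappa\,c(W)\sum_{z'\ne z(W)}v(z')\,s(z(W),z'),
\]
where
\[
s(z,z')=\frac{\ind\{\sigma_t=\Phi(a_t,z)\}-\ind\{\sigma_t=\Phi(a_t,z')\}}{Q_0(\Sep(z,z'))}.
\]

\item \textbf{Update.} If $I_t=1$, let $\mu_{t+1}=\mathrm{Update}(\mu_t,x_t,1+\eta g_t)$. Otherwise, let $\mu_{t+1}=\mu_t$ and $g_t=0$.
\end{enumerate}

\subsection{Key Lemmas}
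Let $q_t=\E_t[I_t]/\eps_t$ be the probability of an update given a probe. The next lemma shows that a near member is rewarded when the learner does worse than the comparator. It also shows that Step~4 is well defined, since $4h\eta\le1/2$.

\begin{lemma}[Target--surrogate relation]\label{lem:vote}
We have $\E_{\mu_t}g_t=0$, $|g_t|\le4h$, and $\ell_t\le2hq_t+\eps_t^{k-1}$. For every $U\in\Wc$ and every near member $W$,
\[
\ell_t+\xi q_t\le L_t(U)+\eps_t^{k-1}+\E_t[g_t(W)]/\eps_t.
\]
\end{lemma}

The spare term $\xi q_t$ pays for probing and lets \eqref{eq:eps} adapt to the path length. We state this step for a general learner, as we use it again in Section~\ref{sec:ogd}.

\begin{lemma}[Self-tuning]\label{lem:tune}
Let $2\le k\le\infty$, $\xi\in(0,1)$, and $H,\beta,\eta>0$. Consider a learner that produces $I_t\in\{0,1\}$ in round $t$. Define $\eps_t$ by \eqref{eq:eps} and $q_t=\E_t[I_t]/\eps_t$. Let $V_t\colon\Wc\to[0,\beta D^2]$ be $2\beta D$-Lipschitz and determined before round $t$. Suppose that, for all $t$ and $U\in\Wc$,
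\begin{align}
\ell_t&\le Hq_t+\eps_t^{k-1},\label{eq:a}\\
\ell_t+\xi^2q_t&\le L_t(U)+\eps_t^{k-1}+\frac{\E_t[V_t(U)-V_{t+1}(U)]}{\eta\eps_t}.\label{eq:b}
\end{align}
Then, for all $U_1,\dots,U_T\in\Wc$,
\[
\E\sum_{t=1}^T\ell_t\le F_T+\frac{2H+3+2\beta/\eta}{\xi}\;T^{1/k}(1+D^2+DP_T)^{1-1/k}.
\]
\end{lemma}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let $(\ell,\Phi)$ have depth $k\ge2$, and let $L$ satisfy Assumption~\ref{as:gap}. For all $U_1,\dots,U_T\in\Wc$, the algorithm above satisfies
\[
\E\sum_{t=1}^T\ell(a_t,y_t)\le F_T+C\,T^{1/k}(1+D^2+DP_T)^{1-1/k},
\]
where $C=O\bigl(h^4\alpha^{-4}(1+G^2)\ln(2dh/\alpha)\bigr)$.
\end{theorem}
\begin{proof}
We apply Lemma~\ref{lem:tune} with $H=2h$ and $V_t=V(\mu_t,\cdot)$. Lemma~\ref{lem:vote} gives \eqref{eq:a}.

For \eqref{eq:b}, fix $U$. The distribution $\mu_t^U$ and the set of near members do not depend on the randomness of round $t$. Applying Lemma~\ref{lem:pop} on the event $I_t=1$ therefore gives
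\[
\frac{\E_t[V_t(U)-V_{t+1}(U)]}{\eta\eps_t}\ge\E_{W\sim\mu_t^U}[X(W)],\qquad
X(W)=\frac{\E_t[I_t(\Gamma(W)-4\gamma)]}{\eta\eps_t}.
\]
Since $\xi^2\le\xi/4$, it suffices to prove that every member satisfies
\begin{equation}\label{eq:X}
X(W)\ge\ell_t+\tfrac14\xi q_t-L_t(U)-\eps_t^{k-1}.
\end{equation}
Suppose $W$ is near. The inequality $\ln(1+u)\ge u-u^2$, valid for $|u|\le1/2$, yields
\[
\Gamma(W)-4\gamma\ge\eta g_t(W)-16h^2\eta^2-\tfrac12\eta\xi=\eta\bigl(g_t(W)-\tfrac34\xi\bigr).
\]
Hence $X(W)\ge\E_t[g_t(W)]/\eps_t-\frac34\xi q_t$, and \eqref{eq:X} follows from Lemma~\ref{lem:vote}. If $W$ is far, then $X(W)=(1-4\gamma)q_t/\eta\ge(2h+1)q_t$, and \eqref{eq:X} follows from \eqref{eq:a} and $L_t(U)\ge0$.

Lemma~\ref{lem:tune} now gives the claim with $C=(4h+3+2\beta/\eta)/\xi$.
\end{proof}

The population size is independent of $T$ and of the input dimension, so the work per round does not grow over time. It is, however, exponential in $D^2$.

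\section{Addressing Noisy Signals and Computation}\label{sec:more}
The two theorems of this section are proved in Appendix~\ref{app:more}.

\subsection{Random Signals}
Signals such as clicks are noisy. To model this, let $\Phi(a,y)$ be a probability vector over the signals, from which $\sigma_t$ is drawn afresh in each round. The definitions of $\Sep$, the depth, and $h$ apply as written, with equality now meaning equality of distributions.

\begin{theorem}\label{thm:noise}
Let $(\ell,\Phi)$ have random signals and depth $k\ge2$, and let $L$ satisfy Assumption~\ref{as:gap}. There is a constant $C$, depending only on $(\ell,\Phi,L)$, such that for each $P\ge0$ some learner satisfies
\[
\E\sum_{t=1}^T\ell(a_t,y_t)\le CF_T+C\,T^{1/k}\bigl((1+D^2+DP)\ln(2T)\bigr)^{1-1/k}
\]
for all comparator sequences with $P_T\le P$.
\end{theorem}
Our lower bound covers random signals and has $F_T=0$. The depth therefore determines the exponents here as well.

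\subsection{An Efficient Algorithm for the Depth-Two Rate}\label{sec:ogd}
We return to deterministic signals. Let $\rho\colon\Y\to\R^d$ encode the labels, with $\|\rho(y)-\rho(y')\|_2\ge\nu>0$ for $y\ne y'$. Let $\Omega$ be closed and $\lambda$-strongly convex in $\|\cdot\|_2$, with domain $\operatorname{conv}\rho(\Y)$. Its Fenchel--Young loss is
\[
L(\theta,y)=\Omega^*(\theta)+\Omega(\rho(y))-\langle\theta,\rho(y)\rangle.
\]
This loss is convex in $\theta$ and satisfies
\begin{equation}\label{eq:fy}
\nabla L(\theta,y)=\nabla\Omega^*(\theta)-\rho(y),\qquad L(\theta,y)\ge\tfrac\lambda2\|\nabla L(\theta,y)\|_2^2;
\end{equation}
see \citet[Proposition~2]{blondel20} and \citet[Proposition~3]{blondel22}. The next result uses the usual surrogate gap in place of Assumption~\ref{as:gap}.

\begin{theorem}\label{thm:ogd}
Let this loss satisfy \eqref{eq:oldgap} with $\alpha\in(0,1)$. Suppose there are a distribution $Q$ on $\A$ and a map $\hat\rho$ with $\|\hat\rho\|_2\le S$ such that
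\[
\E_{a\sim Q}[\hat\rho(a,\Phi(a,y))]=\rho(y)\qquad\text{for all }y.
\]
Then OGD with self-tuned probing satisfies, for all $U_1,\dots,U_T\in\Wc$,
\[
\E\sum_{t=1}^T\ell(a_t,y_t)\le F_T+C\sqrt{T(1+D^2+DP_T)},
\]
where $C$ is bounded by a polynomial in $S$, $1/\nu$, $1/\lambda$, and $1/\alpha$.
\end{theorem}
The method stores one estimator. Each round needs the decoding and its expected loss at one label, a nearest-encoding search, and at most one probe and projected gradient step.

For example, suppose $\Y=\A=\{0,1\}^d$, $\rho(y)=y$, and the signal $\sigma$ is the number of wrong coordinates. Take $Q$ uniform and $\hat\rho_i(a,\sigma)=\frac12+(2a_i-1)(\frac d2-\sigma)$. This is unbiased because $\frac d2-\sigma=\frac12\sum_j(2a_j-1)(2y_j-1)$, and we may take $S=d^{3/2}$. For this problem, the theorem improves the $T^{2/3}$ rate of \citet{shibukawa25} to $\sqrt T$ with polynomial dependence on $d$, and it allows moving comparators.

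\section{Lower Bound}\label{sec:lower}
The bound of Theorem~\ref{thm:main} is optimal for each feedback model separately.

\begin{theorem}\label{thm:lower}
Let $(\ell,\Phi)$ have deterministic or random signals and depth $k\in\{1,2,\dots,\infty\}$. Suppose that no prediction has zero loss on all labels, and that each label $y$ has a score $\theta^y$ with $L(\theta^y,y)=0$. There are $c,D_0>0$, depending only on $(\ell,\Phi,L)$, with the following property.

For all $T\ge1$, $D\ge D_0$, $P\ge0$, and every learner, there are examples of input dimension $O(T)$ and comparators with $\fro{U_t}\le D/2$ such that $F_T=0$, $P_T\le P$, and
\[
\E\sum_{t=1}^T\ell(a_t,y_t)\ge c\min\bigl\{T,\ T^{1/k}(D^2+DP)^{1-1/k}\bigr\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:lower}. It arranges the rounds as the leaves of a tree of height $k$ and changes the label on one hidden subtree. At some level $j$, the learner's predictions stay in $A_j(y)$, so it cannot notice the change, yet they often leave $A_{j+1}(y)$, so it pays for the change.

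Theorems~\ref{thm:main} and~\ref{thm:lower}, together with the trivial bound $T$, prove \eqref{eq:rate}. Taking $P=0$ shows that the whole hierarchy already appears with a fixed comparator.

\section{Conclusion}
One combinatorial parameter determines the optimal ``small-surrogate-loss + path-length'' bound for every finite feedback model. The horizon disappears from the bound exactly when the depth is infinite. Otherwise it enters as $T^{1/k}$, and every positive integer $k$ occurs.

Several limitations remain. The general algorithm is exponential in $D^2$, and $h$ can be as large as $N$. We have not determined the best logarithmic factor for random signals, where our algorithm also needs a bound on $P_T$. Finally, the classification assumes an oblivious environment and a surrogate that singles out one label. Surrogates that can vanish on several labels at once behave differently (Appendix~\ref{app:surrogates}), and we leave their rates open.

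\appendix

\section{Examples of Feedback Models}\label{app:examples}
\textbf{The two extremes.}\quad
With no feedback, $Y_0(y)=\Y$. Hence $k=1$ unless some prediction has zero loss on all labels.

Suppose instead that the signal reveals whether the loss was zero, as with full-information or bandit feedback. Let $\ell(a,y)=0$. If $a\in A_j(y)$, every label in $Y_j(y)$ gives the same signal as $y$ under $a$, and so gives zero loss. Thus $a\in A_{j+1}(y)$, and $k=\infty$ by induction.

\textbf{Feedback graphs.}\quad
Take the 0-1 loss and a directed graph on $\Y$ in which every node has an incoming edge. Predicting $a$ reveals $\ind\{y=z\}$ for each out-neighbor $z$ of $a$. Then $Y_0(y)=A_1(y)=\{y\}$. Moreover, $Y_1(y)=\{y\}$ exactly when $y$ has a self-loop or an edge to every other node. If this holds for all $y$, then $k=\infty$. Otherwise some $A_2(y)$ is empty and $k=2$, as in spam filtering. The same computation gives $k=2$ when only a separate, costly query reveals anything about the label, and it reveals the label fully.

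\textbf{Ranking.}\quad
Consider ranking $n$ documents with relevances $y\in\{1,2\}^n$, under the NDCG loss with strictly decreasing weights. A ranking has zero loss exactly when it sorts the relevances. Suppose the relevances of the top $m$ documents are revealed, where $1\le m\le n-2$. Then $Y_0(y)=\{y\}$ for all $y$. For $y=(2,\dots,2,1,1)$, no ranking in $A_1(y)$ reveals either of the last two documents. So $Y_1(y)$ contains $(2,\dots,2,2,1)$ and $(2,\dots,2,1,2)$. No ranking sorts both, and $k=2$.

\textbf{Multilabel classification with lenient complaints.}\quad
Let $\Y=\A=\{0,1\}^n$, with $n\ge w+2$ and $w\ge0$. Put
\[
\ell(a,y)=\ind\{\|a-y\|_1>w\},\qquad\Phi(a,y)=\ind\{\|a-y\|_1>w+1\}.
\]
Let $\mathcal B_i$ be the Hamming ball of radius $i$ about $y$, empty for $i<0$. For $i\ge0$, the largest distance from a point $u$ to a point of $\mathcal B_i$ is $\min\{n,\|u-y\|_1+i\}$. Hence, for $m<n$, the points within distance $m$ of all of $\mathcal B_i$ form $\mathcal B_{m-i}$.

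Taking $m=i=w+1$ gives $Y_0(y)=\mathcal B_0$. Induction then gives $Y_j(y)=\mathcal B_j$ and $A_{j+1}(y)=\mathcal B_{w-j}$ for $0\le j\le w+1$. Therefore $k=w+2$.

\section{Examples of Surrogate Losses}\label{app:surrogates}
\textbf{Standard losses.}\quad
The multiclass margins $m_y=\theta_y-\max_{z\ne y}\theta_z$ satisfy $m_y+m_{y'}\le0$ for $y\ne y'$. The hinge loss is at least $1-m_y$, and the smooth hinge loss is at least $1-2m_y$. So both have pairwise sums at least $2$. The same holds for the base-$2$ logistic loss, since two softmax probabilities have product at most $1/4$. All three are Lipschitz, so they satisfy Assumption~\ref{as:gap} after multiplication by $1+\alpha$.

By \eqref{eq:fy}, the Fenchel--Young losses of Section~\ref{sec:ogd} are Lipschitz and have pairwise sums at least $\lambda\nu^2/4$. They qualify when $\lambda\nu^2\ge8(1+\alpha)$. This includes the convolutional Fenchel--Young losses of \citet{cao25} with an injective encoding. The vanishing condition of Theorem~\ref{thm:lower} holds for both hinge losses, and for Fenchel--Young losses whose regularizer is subdifferentiable at each $\rho(y)$.

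\textbf{The constant $2$ cannot be lowered.}\quad
Take $L\equiv\tau<1$ and the 0-1 loss with $K>1/(1-\tau)$. Uniformly random labels force surrogate regret $(1-1/K-\tau)T$, even with full information.

\textbf{The surrogate gap alone does not suffice.}\quad
Let $\Y=\{0,1\}^2$. A prediction consists of a guess of the parity of $y$ and a coordinate of $y$ to observe. The loss is $1$ if the guess is wrong and $0$ otherwise. Here $Y_0(y)=Y_1(y)=\{y\}$, so $k=\infty$. The binary smooth hinge loss on the parity satisfies \eqref{eq:oldgap} \citep{vdh21}.

Fix the input, choose a parity at random, and draw the labels independently and uniformly with that parity. The signals are fair coins in either case. Every learner thus has expected loss $T/2$, although a comparator achieves $F_T=P_T=0$.

\section{Missing Proofs in Section~\ref{sec:upper}}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:probe}}
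Write $A_j=A_j(b)$ and $Y_j=Y_j(b)$. If $k=\infty$, choose $j$ with $A_{j+1}=A_j$. Take $a^b\in A_j$ and $Q^{b,\eps}=Q_j^b$. Labels in $Y_j$, including $b$, have zero loss under $p$. All other labels satisfy the claim by \eqref{eq:h} and $\ell\le1$.

For finite $k$, take $a^b\in A_{k-1}$. To sample from $Q^{b,\eps}$, draw $J\in\{0,\dots,k-2\}$ with $\Pr(J\le j)=\eps^{k-2-j}$, and then draw from $Q_J^b$. Since $\eps\le1/2$, we have $\Pr(J=j)\ge\eps^{k-2-j}/2$.

If $y\in Y_j$ with $j\le k-2$, every prediction in $A_{j+1}\supseteq A_{k-1}$ has zero loss on $y$. A loss then requires a probe with $J\le j$, so
\begin{equation}\label{eq:level}
\ell(p,y)\le\eps^{k-1-j}.
\end{equation}
The case $y=b$, $j=0$ proves both claims about $b$.

For $y\ne b$, we have $y\notin Y_0$. Let $i\le k-2$ be the largest index with $y\notin Y_i$. By \eqref{eq:h}, $Q^{b,\eps}(\Sep(b,y))\ge\eps^{k-2-i}/(2h)$. Also $\ell(p,y)\le\eps^{k-2-i}$. This is trivial for $i=k-2$, and otherwise it is \eqref{eq:level} with $j=i+1$. \qed

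\subsection{Proof of Lemma~\ref{lem:pop}}
Put $w(W)=\mathrm e^{-\beta\fro{W-U}^2}$. Write the expected value of $w$ at a child of $W$ as $\phi(W)w(W)$. Copying alone gives $\phi(W)\ge1-\gamma\ge\mathrm e^{-2\gamma}$.

If $W$ is far, some index and sign satisfy
\[
\fro{W\pm re_ix^\top-U}^2\le\fro{W-U}^2-2r^2+r^2\|x\|_2^2\le\fro{W-U}^2-r^2.
\]
Projection does not increase the distance to $U$. So $\phi(W)\ge\frac{\gamma}{2d}\mathrm e^{\beta r^2}=2\mathrm e$, and $f(W)\phi(W)\ge\mathrm e$. Thus $\ln(f\phi)\ge\Gamma-2\gamma$ for every member.

Let $\hat Z=\E_{\mu'}w$ and $Z=\E\hat Z=\E_\mu[f\phi w]$. Jensen's inequality gives
\[
V(\mu,U)+\ln Z=\ln\E_{\mu^U}[f\phi]\ge\E_{\mu^U}\Gamma-2\gamma.
\]
The variable $\hat Z$ averages $M$ independent values in $[\mathrm e^{-\beta D^2},1]$, so its variance is at most $1/(4M)$. On this interval, the second derivative of $\ln$ is at least $-\mathrm e^{2\beta D^2}$. Taylor's theorem yields
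\[
\E\ln\hat Z\ge\ln Z-\frac{\mathrm e^{2\beta D^2}}{8M}\ge\ln Z-2\gamma.
\]
Since $\ln\hat Z=-V(\mu',U)$, the claim follows. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}
In a decided round, $\E_{\mu_t}g_t=0$ by the definition of $\delta$, and clearly $|g_t|\le4h$. In an undecided round, $\E_{\mu_t}g_t$ is a multiple of $\sum_{z\ne z'}v(z)v(z')s(z,z')$, which vanishes by antisymmetry. Here $|s|\le h$ by \eqref{eq:h}, so $|g_t|\le\kappa h\le4h$.

The bound $\ell_t\le2hq_t+\eps_t^{k-1}$ follows from Lemma~\ref{lem:probe} in a decided round, where $q_t=Q^{b,\eps_t}(\Sep(b,y_t))$. It is trivial in an undecided round, where $q_t=1$.

Now fix a near member $W$. Write $y=y_t$, $\theta=Wx_t$, $z=z(W)$, $c=c(W)$, and $\bar g=\E_t[g_t(W)]/\eps_t$. We first show that
\begin{equation}\label{eq:conf}
L_t(U)\ge\kappa(1-c)\ \text{ if }z=y,\qquad L_t(U)\ge\kappa(1+c)\ \text{ if }z\ne y.
\end{equation}
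Nearness gives $L_t(U)\ge L(\theta,y)-\alpha/2$. If $z=y$, then either $c=1$ or
\[
\kappa(1-c)\le\kappa-(1+\alpha)+L(\theta,y)=L(\theta,y)-\alpha/2.
\]
If $z\ne y$, Assumption~\ref{as:gap} and the minimality of $z$ give
\[
L(\theta,y)\ge1+\alpha+(1+\alpha-L(\theta,z))_+\ge1+\alpha+\kappa c.
\]
This proves \eqref{eq:conf}.

\emph{Decided rounds.} If $y=b$, then $q_t=\bar g=0$ and $\ell_t\le\eps_t^{k-1}$, which suffices. Suppose $y\ne b$, and put $u=\min\{1,2hq_t\}$. Then $q_t\le u$, and $\ell_t\le u$ by Lemma~\ref{lem:probe}. There are two cases.
\begin{itemize}
\item If $z\ne b$, then $\bar g=4hq_tc(1-\delta)\ge3hq_tc\ge\kappa uc$, since $\kappa\le3/2$. By \eqref{eq:conf}, $L_t(U)+\bar g\ge\kappa(1-c)+\kappa uc\ge\kappa u$.
\item If $z=b$, then $z\ne y$ and $\bar g=-4hq_tc\delta\ge-c$. By \eqref{eq:conf}, $L_t(U)+\bar g\ge\kappa\ge\kappa u$.
\end{itemize}
In both cases we conclude with $\kappa u\ge\ell_t+\frac\alpha2q_t\ge\ell_t+\xi q_t$.

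\emph{Undecided rounds.} Put $u=1-v(y)$, so that $u\ge\delta>1/(4h)$. Since $n_t\le T$, we have $\ell_t\le u+\eps_t\le u+\xi$.

The numerator of $s(z,z')$ lies in $[-1,1]$ and vanishes unless $a_t\in\Sep(z,z')$. When $z=y$, it equals $1$ on that set. So the mean of $s(z,z')$ under $Q_0$ is always at least $-1$, and it equals $1$ when $z=y$. Consequently, $\bar g=\kappa cu$ if $z=y$, and $\bar g\ge-\kappa c$ otherwise. In both cases, \eqref{eq:conf} gives
\[
L_t(U)+\bar g\ge\kappa u\ge u+\frac{\alpha}{8h}=u+2\xi\ge\ell_t+\xi q_t.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:tune}}
Put $B=1+D^2+DP_T$ and $R=T^{1/k}B^{1-1/k}$. Call round $t$ \emph{early} if $n_t\le B$, and \emph{late} otherwise. This is determined before the round, and the late rounds form a final interval.

Each value of $n_t$ occurs in at most one round with $I_t=1$. Since $k\ge2$,
\[
\E\sum_{t\text{ early}}q_t=\E\sum_{t\text{ early}}\frac{I_t}{\eps_t}\le\frac{T^{1/k}}{\xi}\sum_{i=1}^{\lfloor B\rfloor}i^{-1/k}\le\frac{2R}{\xi}.
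\]

In late rounds, $1/\eps_t$ is non-increasing and at most $R/(\xi B)$. With $U_{T+1}=U_T$, we have
\[
V_t(U_t)-V_{t+1}(U_t)\le V_t(U_t)-V_{t+1}(U_{t+1})+2\beta D\fro{U_{t+1}-U_t}.
\]
Summation by parts and $0\le V_t\le\beta D^2$ give, for every realization,
\[
\sum_{t\text{ late}}\frac{V_t(U_t)-V_{t+1}(U_t)}{\eps_t}\le\frac{R}{\xi B}\bigl(\beta D^2+2\beta DP_T\bigr)\le\frac{2\beta R}{\xi}.
\]
Use \eqref{eq:a} in early rounds and \eqref{eq:b} with $U=U_t$ in late rounds. As $L\ge0$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_t(\ell_t+\xi^2q_t)\le F_T+\E\sum_t\eps_t^{k-1}+\frac{2(H+1+\beta/\eta)}{\xi}R.
\end{equation}
For $k=\infty$, this proves the lemma. For finite $k$, monotonicity of $\eps_t$ gives
\[
\sum_t\eps_t^{k-1}\le T\eps_T^{k-1}=\frac{\xi^kn_T}{\eps_T}\le\xi^2\Bigl(\frac1{\eps_1}+\sum_t\frac{I_t}{\eps_t}\Bigr).
\]
The right-hand side has expectation $\xi T^{1/k}+\xi^2\E\sum_tq_t$. The second term cancels against the left-hand side of \eqref{eq:sum}, and the first is at most $R/\xi$. \qed

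\section{Missing Proofs in Section~\ref{sec:more}}\label{app:more}
\subsection{Proof of Theorem~\ref{thm:noise}}
The merging of inseparable labels and Lemma~\ref{lem:probe} apply unchanged. Put $B=(1+D^2+DP)\ln(2T)$. If $B\ge T$, the claim is trivial. Otherwise, let $\eps=\frac12(B/T)^{1/k}$, and use \eqref{eq:pop} with $\gamma=1/(2T)$. Let $\omega\in(0,1]$ be the least positive value of $\frac12\|\Phi(a,y)-\Phi(a,y')\|_2^2$, or $1$ if there is none. Put $\Lambda=8hK/\omega^2$.

In round $t$, let $v$ be the law of $z(W)$ under $\mu_t$, without confidences, and let $b$ maximize $v$. With probability $1-\eps$, play $a^b$ and keep the population. Otherwise, probe with $a_t\sim Q^{b,\eps}$ and update with $f=1+\frac\omega2g$, where
\[
g(W)=\sum_zv(z)\psi(z)-\psi(z(W)),\qquad\psi(z)=\tfrac12\|\Phi(a_t,z)-e_{\sigma_t}\|_2^2\in[0,1].
\]
Then $\E_{\mu_t}f=1$ and $f\ge1/2$. We claim that, for every $U$ and every member $W$,
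\begin{equation}\label{eq:noisy}
\ell_t\le(1+\Lambda)L_t(U)+\eps^{k-1}+\Lambda\,\E_t[\Gamma(W)\mid\text{probe}].
\end{equation}
For far $W$, this holds because $\Gamma(W)=1$. For near $W$ with $z(W)\ne y_t$, it holds because $\Gamma(W)\ge-1$ and, by \eqref{eq:conf}, $L_t(U)\ge1$.

Suppose $W$ is near and $z(W)=y_t$. Let $u(a)=v\{z:a\in\Sep(z,y_t)\}$. Then $|g(W)|\le u(a_t)\le1$. Moreover,
\[
\E[\psi(z)-\psi(y_t)\mid a_t]=\tfrac12\|\Phi(a_t,z)-\Phi(a_t,y_t)\|_2^2,
\]
so $\E[g(W)\mid a_t]\ge\omega u(a_t)$. Using $\ln(1+x)\ge x-x^2$, we get $\E[\Gamma(W)\mid a_t]\ge\omega^2u(a_t)/4$. Since $v(b)\ge1/K$,
\[
\Lambda\,\E_t[\Gamma(W)\mid\text{probe}]\ge2h\,Q^{b,\eps}(\Sep(b,y_t)).
\]
Lemma~\ref{lem:probe} now gives \eqref{eq:noisy}.

Average \eqref{eq:noisy} over $\mu_t^{U_t}$, apply Lemma~\ref{lem:pop}, and sum over $t$. Telescoping $V$ as in the proof of Lemma~\ref{lem:tune} yields
\[
\E\sum_t\ell_t\le(1+\Lambda)F_T+T\eps^{k-1}+2\Lambda+\frac{\Lambda\beta(D^2+2DP)}{\eps}.
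\]
Since $\beta=O(\ln(2T))$, the choice of $\eps$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:ogd}}
Set
\[
H=\max\Bigl\{1,\frac{2S}{\nu}\Bigr\},\qquad
\eta=\frac{\alpha\lambda}{2(1+4S/\nu)^2},\qquad
\xi^2=\frac\alpha2\min\Bigl\{1,\frac{\lambda\nu^2}{8}\Bigr\}.
\]
Start from any $W_1\in\Wc$, and use \eqref{eq:eps} with $k=2$. In round $t$, let $\theta=W_tx_t$ and $m=\nabla\Omega^*(\theta)$. Let $b$ minimize $\|m-\rho(b)\|_2$.

With probability $1-\eps_t$, draw $a_t\sim\pi(\theta)$, keep $W_t$, and set $I_t=0$. Otherwise, probe with $a_t\sim Q$, and let $W_{t+1}$ be the projection of $W_t-\eta\hat gx_t^\top$ onto $\Wc$, where
\[
\hat g=m-\rho(b)+\hat\rho(a_t,\Phi(a_t,b))-\hat\rho(a_t,\sigma_t).
\]
After a probe, set $I_t=1$ if $\sigma_t\ne\Phi(a_t,b)$. If the two signals agree, set $I_t=1$ with probability $\ell(\pi(\theta),b)$, and $I_t=0$ otherwise.

We check the conditions of Lemma~\ref{lem:tune} with $V_t(U)=\frac12\fro{W_t-U}^2$ and $\beta=1/2$. If $y_t=b$, then $q_t=\ell(\pi(\theta),y_t)\le L_t(W_t)$ and $\ell_t\le q_t+\eps_t$.

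If $y_t\ne b$, unbiasedness gives $\nu\le2S\,Q(\Sep(b,y_t))$, so $Hq_t\ge1$. The choice of $b$ also gives $\|m-\rho(y_t)\|_2\ge\nu/2$, so $L_t(W_t)\ge\lambda\nu^2/8$ by \eqref{eq:fy}. In both cases \eqref{eq:a} holds, and
\begin{equation}\label{eq:slack}
\xi^2q_t\le\tfrac\alpha2L_t(W_t).
\end{equation}

Given a probe, $\hat g$ has mean $m-\rho(y_t)=\nabla L(\theta,y_t)$. Also,
\[
\|\hat g\|_2\le\|m-\rho(b)\|_2+2S\,\ind\{y_t\ne b\}\le(1+4S/\nu)\|m-\rho(y_t)\|_2.
\]
Hence $\frac\eta2\|\hat g\|_2^2\le\frac\alpha2L_t(W_t)$ by \eqref{eq:fy}. Expanding the square in $V_{t+1}$ and using convexity of $L_t$ gives
\[
\frac{\E_t[V_t(U)-V_{t+1}(U)]}{\eta\eps_t}\ge\Bigl(1-\frac\alpha2\Bigr)L_t(W_t)-L_t(U).
\]
Finally, \eqref{eq:oldgap} gives $\ell_t\le(1-\alpha)L_t(W_t)+\eps_t$. Together with \eqref{eq:slack}, this proves \eqref{eq:b}. Lemma~\ref{lem:tune} gives the theorem with $C=(2H+3+1/\eta)/\xi$. \qed

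\section{Proof of the Lower Bound}\label{app:lower}
Let $\ell_{\min}$ be the least positive value of $\ell$, and put $\tau=\max\{1,\max_y\|\theta^y\|_2\}$. First let $k$ be finite. Choose $y$ with $A_k(y)=\emptyset$, and write $A_j=A_j(y)$ and $Y_j=Y_j(y)$. Set
\[
D_0^2=20(k+1)\tau^2,\quad m=\lfloor D^2/D_0^2\rfloor,\quad
S=\min\{T,\ m(1+\lfloor P/D\rfloor)\},\quad R=\lfloor(T/S)^{1/k}\rfloor.
\]
All of $m$, $S$, and $R$ are at least $1$.

\textbf{The examples.}\quad
Split the first $SR^k\le T$ rounds into $S$ segments of equal length. In each segment, identify the rounds, from left to right, with the leaves of a complete $R$-ary tree of height $k$. The root has level $0$. Give every internal node $u$ of every tree its own coordinate $e_u$, and add a shared coordinate $e_*$. The input dimension is at most $1+kT$.

If round $t$ has ancestors $u_0,\dots,u_{k-1}$, let
\[
x_t=(k+1)^{-1/2}\Bigl(e_*+\sum_{j<k}e_{u_j}\Bigr).
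\]
Independently for each segment, draw a uniform level $J\in\{0,\dots,k-1\}$, a uniform node $u$ at that level, and a uniform label $y'\in Y_J$. Rounds below $u$ get label $y'$, and the others get $y$. Any rounds after the last segment have input $(k+1)^{-1/2}e_*$ and label $y$.

\textbf{The comparators.}\quad
Group consecutive segments into at most $1+\lfloor P/D\rfloor$ groups of at most $m$ segments. Throughout a group, use
\[
U=\sqrt{k+1}\Bigl(\theta^ye_*^\top+\sum_{(u,y')}(\theta^{y'}-\theta^y)e_u^\top\Bigr),
\]
where the sum runs over the hidden pairs of that group. Keep the last comparator for any remaining rounds. Then $U_tx_t=\theta^{y_t}$ for all $t$, so $F_T=0$. Also,
\[
\fro{U}^2\le(k+1)\tau^2(1+4m)\le D^2/4.
\]
The comparator changes at most $P/D$ times, each time by at most $D$. Hence $P_T\le P$.

\textbf{The loss in one segment.}\quad
Condition on everything before the segment. Define a \emph{reference run} in which the learner continues with label $y$ throughout the segment. The inputs do not depend on $(J,u,y')$, so this run is independent of $(J,u,y')$.

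Call a node at level $j$ \emph{clean} if all predictions of the reference run at the leaves of its subtree lie in $A_j$. The root is clean because $A_0=\A$. No leaf is clean because $A_k=\emptyset$. Let $u_0,\dots,u_k$ be an independent, uniformly random path from the root to a leaf. Some clean node on this path is followed by an unclean one, so
\begin{equation}\label{eq:path}
\sum_{j=0}^{k-1}\Pr(u_j\text{ is clean and }u_{j+1}\text{ is not})\ge1.
\end{equation}

Couple the actual run with the reference run by using the same learner randomness. As long as the runs agree, also use the same signal whenever the two signal distributions are equal. Suppose the hidden node $u$ is clean. Every reference prediction below $u$ lies in $A_J$, and $y'\in Y_J$, so these predictions do not separate $y'$ from $y$. By induction over the rounds, the two runs coincide.

Each unclean child of $u$ contains a round whose reference prediction lies outside $A_{J+1}$. That prediction has positive loss on some label in $Y_J$. Its loss averaged over $y'$ is thus at least $\ell_{\min}/K$. The node $u$ has $R$ children, so by \eqref{eq:path} the expected loss in the segment is at least
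\[
\frac{\ell_{\min}}{K}\cdot\frac Rk\sum_{j=0}^{k-1}\Pr(u_j\text{ is clean and }u_{j+1}\text{ is not})\ge\frac{\ell_{\min}R}{kK}.
\]

\textbf{The total loss.}\quad
Sum over the segments and use $R\ge\frac12(T/S)^{1/k}$. The expected loss is at least
\[
\frac{\ell_{\min}}{2kK}\,T^{1/k}S^{1-1/k},\qquad\text{where}\quad S\ge\min\Bigl\{T,\frac{D^2+DP}{4D_0^2}\Bigr\}.
\]
Some fixed choice of the hidden pairs attains at least this average. This proves the theorem for finite $k$.

For $k=\infty$, fix any label $y$ and use the same construction with height $1$ and $R=1$, but draw $y'$ uniformly from all of $\Y$. Each segment is then one round with a fresh uniform label. Every prediction has positive loss on some label, so the expected total loss is at least $S\ell_{\min}/K$. The bound on $S$ above finishes the proof. \qed

\end{document}
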